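# Convexifying the State in State-Constrained Optimal Control: A Sharp 60° Condition

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Convexification in the control leaves an optimal control problem nonconvex in the state. This article asks when a time-varying change of state coordinates removes the remaining nonconvexity on a tube around an extremal, over the whole horizon and for all velocities. We consider smooth, strongly convex, full-dimensional velocity sets, control-independent stage costs, and extremals with a bounded constraint multiplier and a linear-independence property. If an angle attached to the velocity sets is below 60°, strictly convexifying coordinates exist exactly when the second variation is positive on the critical subspace, and they can be taken cubic. The angle is zero in the plane and for ellipsoids in every dimension. In every dimension at least three, 60° cannot be replaced by a larger constant: a unique nondegenerate minimizer can have a nonconvex set of neighboring trajectories in every smooth coordinate system.**

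*Index Terms*—**Hidden convexity, nonlinear control systems, optimal control.**

## I. INTRODUCTION

Lee, Deka, and Tomlin [1] turn a state-constrained optimal control problem (OCP) into a convexified OCP (COCP) by using the velocity as the control variable. They point out that the admissible state–velocity pairs usually form a nonconvex set, and they prove that this set is convex for dynamics of the form $M(t)x+\varphi(t,a)$. Its convexity, however, depends on the state coordinates. This suggests a question: *having changed the control variable, can one finish the convexification by changing the state variable?*

A problem with two isolated minimizers cannot be made convex in this way. We therefore work on a tube around one extremal, without shortening the horizon or discarding any velocity.

Table I lists related approaches. Lossless convexification [2] treats nonconvex control sets, and feedback linearization [3] uses state coordinates to obtain linear dynamics. Reißig [4] studies convexity of reachable sets in given coordinates. Rockafellar [5] interprets second-order sufficiency in nonlinear programming as hidden convexity of an augmented Lagrangian.

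The closest result we know is due to Zeidan [6]: the Jacobi condition yields a canonical transformation that makes the Hamiltonian locally concave–convex. Bansil and Mészáros [7] obtain global concavity–convexity by shifting the costate, under Hessian inequalities. Such a shift changes the cost and leaves the feasible set as it is. To convexify the feasible set, the Hamiltonian must become concave in the state at *every* costate, while the Jacobi condition involves only the adjoint arc. We show that the shape of the velocity sets governs this difference.

**TABLE I.** EXACT CONVEXIFICATION RESULTS

| method | variable changed | conclusion |
|---|---|---|
| lossless convexification [2] | control | convex problem, for linear dynamics |
| COCP [1] | control | convex problem, for state-affine dynamics and state-convex data |
| canonical transformations [6], [7] | phase-space variables | locally or globally concave–convex Hamiltonian |
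| this article | control and state | convex problem on a tube, for nonlinear dynamics and nonconvex data as in Theorem 1 |

We make two contributions.

1) We define the *obliquity* of a velocity set. Under Assumptions 1 and 2 below, and for obliquity below 60°, we prove that strictly convexifying coordinates exist if and only if the extremal is nondegenerate (Theorem 1).
2) We prove that the constant 60° is sharp in every dimension $n\ge3$ (Theorem 2).

Section II sets up the problem. Sections III and IV prove the two theorems, Section V gives an example, and Section VI concludes.

*Notation:* For symmetric matrices, $M[v]=v^\top Mv$ and $\langle M,W\rangle=\operatorname{tr}MW$. For a symmetric bilinear map $\Gamma$ with values in $\mathbb R^n$, $p\Gamma$ is the symmetric matrix with $(p\Gamma)[v]=p\cdot\Gamma(v,v)$. For a symmetric trilinear map, $\Theta_w=\Theta(w,\cdot,\cdot)$. We write $z=(z',z_n)$, identify $\mathbb R^{n-1}$ with $\{z_n=0\}$, and denote the unit sphere of $\mathbb R^n$ by $\mathbb S$.

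## II. STATE-CONSTRAINED OCP

Consider $\dot x=f(t,x,a)$ in $\mathbb R^n$, $n\ge2$, with $a$ in a compact set $A$. Put
$$F(t,x)=\operatorname{co}f(t,x,A),\qquad h(t,x,p)=\max_{u\in F(t,x)}p\cdot u .$$
For a control-independent stage cost, the COCP of [1] is
$$\begin{aligned}&\min\int_0^TL(t,x)\,dt+g(x(T))\\ &\text{subject to }\ \dot x\in F(t,x),\quad x(0)=x_0,\quad c(t,x)\le0,\end{aligned}\tag{1}$$
where $c$ is scalar.

*Assumption 1 (Regularity):* The functions $L,g,c$ are $C^3$. For $p\ne0$, $h$ is $C^3$ and $h_{pp}$ has rank $n-1$.

Thus $F(t,x)$ is a convex body with positively curved boundary, and $h_p$ maps $\mathbb S$ bijectively onto that boundary. A vehicle steered by its heading in a smooth current is a typical case.

An *extremal* consists of a feasible trajectory $\bar x$, a nowhere vanishing Lipschitz arc $\bar p$, and a multiplier $0\le\mu\in L^\infty$, such that $\mu\,c(t,\bar x)=0$ and
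$$\dot{\bar x}=h_p,\qquad \dot{\bar p}=-h_x+L_x+\mu c_x,\qquad \bar p(T)=-g_x .\tag{2}$$
Unless stated otherwise, derivatives are evaluated along the extremal. A time is *active* if $c(t,\bar x(t))=0$.

*Assumption 2 (Independence):* For every $t$, the vectors $\bar p,L_x,c_x$ are linearly independent. Here $L_x$ is omitted if $L\equiv0$, and $c_x$ is omitted if $t$ is not active.

In the plane, this allows a stage cost or an active constraint, but not both. Some condition on $L$ is needed, since no change of coordinates makes a function convex near a nondegenerate saddle point.

For $\eta\in L^2$ with $\eta(t)\perp\bar p(t)$, let $\dot\xi=h_{px}\xi+h_{pp}\eta$ and $\xi(0)=0$. The second variation is
$$\Omega(\eta)=g_{xx}[\xi(T)]+\int_0^T\Big(h_{pp}[\eta]+(L_{xx}+\mu c_{xx}-h_{xx})[\xi]\Big)dt .$$
Call $\eta$ *critical* if $\mu\,c_x\cdot\xi=0$ a.e. The extremal is *nondegenerate* if $\Omega(\eta)>0$ for every nonzero critical $\eta$. This is the strong second-order sufficient condition.

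## III. CONVEXIFYING CHARTS

Section III-A states the main theorem, Section III-B develops three lemmas, and Section III-C gives the proof.

### A. Main Theorem

A *chart* is a map $y=\Phi(t,x)$, defined near the graph of $\bar x$, such that $\Phi,\Phi_x,\Phi_{xx}$ are $C^1$ in $(t,x)$, $\Phi_x$ is invertible, and $\Phi(t,\bar x(t))=0$. A tilde denotes data in the variable $y$. In particular,
$$\tilde h(t,y,q)=q\cdot\Phi_t+h(t,x,\Phi_x^\top q).$$
Let $\mathcal T_r$ be the set of transformed feasible trajectories with $|y(t)|\le r$ on $[0,T]$. We always take $r>0$ small enough that the chart can be inverted on this tube.

A chart is *strictly convexifying* if the following hold at $y=0$:

- (C1) $\tilde h_{yy}\prec0$ for all $t$ and all $q\ne0$;
- (C2) $\tilde g_{yy}\succ0$, and, unless $L\equiv0$, $\tilde L_{yy}\succ0$ for all $t$;
- (C3) $\tilde c_{yy}$ is positive definite on $\tilde c_y^{\perp}$ at active times.

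We now define the angle. Let $K$ be a convex body as in Assumption 1, with support function $k$, and let $\bar p\ne0$. The *axis* of $K$ is the chord joining $\nabla k(\bar p)$ to $\nabla k(-\bar p)$. Slice $K$ by hyperplanes parallel to $V=\bar p^\perp$.

For $p$ not parallel to $\bar p$, let $w'(p)\in V$ be the vector from the axis to $\nabla k(p)$ within its slice. Given an inner product on $V$, let $p'\in V$ represent the restriction of $p$ to $V$. Thus $w'(p)$ is a radius of the slice, and $p'$ is the outer normal at its tip. The *obliquity* is
$$\omega(K,\bar p)=\inf_{\text{inner products on }V}\ \sup_p\ \angle\big(p',w'(p)\big).$$
It is invariant under affine changes of coordinates.

*Theorem 1 (Convexification in the state):* Suppose Assumptions 1 and 2 hold and
$$\omega\big(F(t,\bar x(t)),\bar p(t)\big)<60^\circ\quad\text{for all }t\in[0,T].\tag{3}$$
Then a strictly convexifying chart exists if and only if the extremal is nondegenerate. The chart can be taken of the form
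$$\Phi(t,x)=z+\tfrac12\Gamma(t)(z,z)+\tfrac16\Theta(t)(z,z,z),\qquad z=x-\bar x(t).\tag{4}$$
In any strictly convexifying chart, for small $r$, problem (1) restricted to $|y|\le r$ has convex costs, convex state-constraint sets, and convex sets of admissible state–velocity pairs. Its unique minimizer is $y\equiv0$.

*Corollary 1:* Hypothesis (3) can be omitted if $n=2$, or if the velocity sets along $\bar x$ are ellipsoids.

*Proof:* For a ball, $w'(p)$ is a positive multiple of $p'$, so ellipsoids have obliquity zero. For any $K$, the point $\nabla k(p)$ is the unique maximizer of $p$, and it lies off the axis when $p$ is not parallel to $\bar p$. Hence $p\cdot w'(p)>0$. If $n=2$, then $V$ is a line and the angle is zero. ∎

### B. Hamiltonian and Second-Order Analysis

For any chart, define $\Gamma(t)=\Phi_x^{-1}\Phi_{xx}$ and $\Theta(t)=\Phi_x^{-1}\Phi_{xxx}$ at $(t,\bar x(t))$. This agrees with (4). For a function $\psi$, put $\nabla^2\psi=\psi_{xx}-\psi_x\Gamma$. By the chain rule,
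$$\tilde\psi_{yy}[\Phi_xv]=\nabla^2\psi[v].\tag{5}$$
With the derivatives of $h$ taken at $(t,\bar x(t),p)$, define
$$R(t,p,Q)=h_{xx}+h_{xp}Q+Qh_{px}+Qh_{pp}Q,\qquad w(t,p)=h_p-\dot{\bar x}(t).$$

*Lemma 1 (Transformed Hessian):* If $p=\Phi_x^\top q\neq0$, then $\tilde h_{yy}(t,0,q)[\Phi_xv]=E(t,p)[v]$, where
$$E(t,p)=p\dot\Gamma-h_x\Gamma+R(t,p,p\Gamma)-\big((p\Gamma)w\big)\Gamma+p\Theta_w\tag{6}$$
and the derivatives of $h$ are taken at $(t,\bar x(t),p)$.

*Proof:* Let $\phi=q\cdot\Phi$, and extend $\Gamma=\Phi_x^{-1}\Phi_{xx}$ to all $(t,x)$. Differentiating $\phi_{xx}=\phi_x\Gamma$ in $t$ gives $\nabla^2\phi_t=p\,\partial_t\Gamma$. With $u=h_p$, the chain rule gives
$$\nabla^2\big(h(t,x,\phi_x)\big)=R(t,p,p\Gamma)+p\Theta_u-\big(h_x+(p\Gamma)u\big)\Gamma .$$
The derivative of $\Gamma$ along $\bar x$ is
$$\dot\Gamma=\partial_t\Gamma+\Theta_{\dot{\bar x}}-\Gamma\big(\dot{\bar x},\Gamma(\cdot,\cdot)\big).$$
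Combining these identities with (5) proves (6). ∎

At $p=\bar p$ we have $w=0$, so $\Theta$ disappears. With $Q=\bar p\Gamma$, (2) gives
$$E(t,\bar p)=\dot Q+R(t,\bar p,Q)-(L_x+\mu c_x)\Gamma\quad\text{a.e.}\tag{7}$$
The quadratic part of the chart will therefore come from a Riccati equation. The next lemma shows that the cubic part can handle all other costates at once.

*Lemma 2 (Cubic correction):* Suppose $\omega(K,\bar p)<60^\circ$, and put $w(p)=\nabla k(p)-\nabla k(\bar p)$. Let $E_0(p)$ be a symmetric matrix, continuous and positively homogeneous of degree one in $p\ne0$, with $E_0(\bar p)\prec0$. Then some symmetric trilinear $\Theta$ satisfies
$$E_0(p)+p\Theta_{w(p)}\prec0\quad\text{for all }p\ne0.$$

*Proof:* Choose linear coordinates in which $V=\mathbb R^{n-1}$, $w(-\bar p)=e_n$, and the standard inner product on $V$ gives angles below 60°. Then $\bar p$ is a positive multiple of $-e_n$, and
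$$w(-e_n)=0,\qquad w(e_n)=e_n,\qquad 2\,p'\cdot w'>|p'||w'|\quad\text{if }p'\ne0 .$$
Consider the cubic maps
$$C_1=(|z'|^2z',0),\qquad C_2=(z_n^2z',0),\qquad C_3=(0,z_n|z|^2),$$
and the functions $G_i(p,v)=p\cdot DC_i(v)w(p)$ on $X_1=\mathbb S\times\mathbb S$.

First,
$$G_1=|v'|^2\,p'\cdot w'+2(p'\cdot v')(w'\cdot v')\ge\big(2\,p'\cdot w'-|p'||w'|\big)|v'|^2 .$$
So $G_1\ge0$, with zero set $X_2=\{p'=0\text{ or }v'=0\}$.

On $X_2$ we have $G_2=v_n^2\,p'\cdot w'\ge0$, with zero set $X_3=\{p=\pm e_n\}$.

On $X_3$, $G_3$ equals $1+2v_n^2$ for $p=e_n$ and vanishes for $p=-e_n$. In the latter case $E_0(p)[v]<0$.

We use the following form of the Finsler–Debreu lemma [8]. If $a,b$ are continuous on a compact set, $b\ge0$, and $a<0$ wherever $b=0$, then $a-\lambda b<0$ for large $\lambda$. Applying it on $X_3$, $X_2$, and $X_1$ in turn gives $\lambda_3,\lambda_2,\lambda_1$ with
$$E_0(p)[v]-\sum_i\lambda_iG_i(p,v)<0\quad\text{on }X_1.$$
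Take $\Theta=-\frac12\sum_i\lambda_iD^3C_i$. ∎

The last lemma is classical in substance (see Hestenes [9] and Zeidan [6]). We prove it in the form needed here.

*Lemma 3 (Riccati equation):* For a nondegenerate extremal, there are $\rho,\delta>0$ and a Lipschitz symmetric $Q$ on $[0,T]$ such that
$$\dot Q+R(t,\bar p,Q)=M,\qquad Q(T)=\delta I-g_{xx},\tag{8}$$
where $M=L_{xx}+\mu(c_{xx}+\rho\,c_xc_x^\top)-\delta I$.

*Proof:* We claim that $\Omega_\rho=\Omega+\rho\int\mu(c_x\cdot\xi)^2dt$ is coercive for some $\rho>0$. Otherwise there are $\eta_j$ with $\|\eta_j\|_{L^2}=1$ and $\Omega_j(\eta_j)\le1/j$. Along a subsequence, $\eta_j\rightharpoonup\eta$ and $\xi_j\to\xi$ uniformly. The limit is critical and $\Omega(\eta)\le0$, so $\eta=0$ and $\xi=0$. Since $h_{pp}$ is uniformly positive on $\bar p^\perp$, this gives $\liminf\Omega(\eta_j)>0$, a contradiction.

Choose $\delta>0$ so that $\Omega'=\Omega_\rho-\delta|\xi(T)|^2-\delta\|\xi\|_{L^2}^2$ is still positive definite. Solve
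$$\dot X=h_{px}X+h_{pp}Y,\qquad \dot Y=(M-h_{xx})X-h_{xp}Y,$$
with $X(T)=I$ and $Y(T)=\delta I-g_{xx}$.

Suppose $X(t_0)e=0$. Let $\eta$ be zero before $t_0$, and the projection of $Ye$ onto $\bar p^\perp$ afterward. Then $\xi=Xe$ on $[t_0,T]$. Integrating the derivative of $Xe\cdot Ye$ gives $\Omega'(\eta)=0$. Hence $\eta=0$ and $e=\xi(T)=0$.

Thus $X$ is invertible on $[0,T]$, and $Q=YX^{-1}$ solves (8). It is symmetric by uniqueness. ∎

### C. Proof of Theorem 1

*(i) Necessity.* Take a strictly convexifying chart and put $Q=\bar p\Gamma$. Then $\nabla^2g=g_{xx}+Q(T)$. Integrating the derivative of $Q[\xi]$ and using (7) gives
$$\Omega(\eta)=\nabla^2g[\xi(T)]+\int_0^T\Big(h_{pp}[\eta-Q\xi]+\big(\nabla^2L+\mu\nabla^2c-E(t,\bar p)\big)[\xi]\Big)dt .$$
For critical $\eta$, (C1)–(C3) make this positive unless $\xi\equiv0$. In that case $h_{pp}\eta=0$, so $\eta=0$.

*(ii) Sufficiency: the quadratic part.* Take $Q,\rho,\delta$ from Lemma 3, and $\sigma>0$ with $\sigma(1+\|\mu\|_\infty)\le\delta/2$. Impose
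$$\bar p\Gamma=Q,\qquad L_x\Gamma=L_{xx}-\sigma I,\qquad c_x\Gamma=c_{xx}+\rho\,c_xc_x^\top-\sigma I .\tag{9}$$
The second equation is omitted if $L\equiv0$, and the third is required only at active times. By Assumption 2, these linear equations have a Lipschitz solution near each time. A partition of unity gives one on $[0,T]$.

Now $\nabla^2g=\delta I$. Where the corresponding equations are imposed, $\nabla^2L=\sigma I$ and $\nabla^2c=\sigma I-\rho c_xc_x^\top$. These give (C2) and (C3). Moreover, (7)–(9) give $E(t,\bar p)\preceq-\frac\delta2I$ a.e.

Replace $\Gamma$ by the $C^1$ function
$$\Gamma^\varepsilon(t)=\int_0^1\Gamma\big((1-\varepsilon)t+\varepsilon Ts\big)\,ds .$$
The matrix $E(t,\bar p)$ is $\bar p\dot\Gamma$ plus a continuous function of $(t,\Gamma)$, and $\dot\Gamma$ is bounded. Its new value therefore differs from an average of its old values by $o(1)$, uniformly in $t$. For small $\varepsilon$, (C2) and (C3) persist, and $E(t,\bar p)\prec0$ for every $t$.

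*(iii) Sufficiency: the cubic part.* For each $t_0$, apply Lemma 2 with $E_0$ equal to the first four terms of (6). The resulting $\Theta$ gives $E(t,p)\prec0$ for all $p\in\mathbb S$ and all $t$ near $t_0$. Since (6) is affine in $\Theta$ and does not contain $\dot\Theta$, a smooth partition of unity yields a $\Theta(t)$ that works on $[0,T]$. The chart (4) then satisfies (C1)–(C3).

*(iv) Convexity on a tube.* By compactness, for small $r$, $\tilde h(t,\cdot,q)$ is strictly concave on $|y|\le r$ for all $t$ and $q\in\mathbb S$, and the costs are convex there. The set of admissible pairs
$$\{(y,u):\ |y|\le r,\ \ q\cdot u\le\tilde h(t,y,q)\text{ for all }q\}$$
is therefore convex.

By (C3) and the Finsler–Debreu lemma, $e^{\lambda\tilde c}$ has positive definite Hessian at $y=0$ for some $\lambda>0$ and all active times. After shrinking $r$, it is convex on the ball for all times near the active set, and $\tilde c<0$ on the ball at the remaining times. Hence the state-constraint sets are convex.

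Finally, $\bar q=\Phi_x^{-\top}\bar p$ satisfies (2) for the transformed data, and $\tilde h(t,0,\bar q)=0$. For $y\in\mathcal T_r$, concavity of $\tilde h$ and convexity of the constraint sets give
$$\tfrac d{dt}(\bar q\cdot y)\le(\tilde L_y+\mu\tilde c_y)\cdot y\le\tilde L_y\cdot y .$$
The first inequality is strict where $y\ne0$. Integrating shows that $\tilde g_y\cdot y(T)+\int\tilde L_y\cdot y\,dt>0$ unless $y\equiv0$. Since the costs are convex, $y\equiv0$ is the unique minimizer. ∎

*Remark 1:* Constructing the chart requires the extremal. Once constructed, the chart gives a convex problem for every initial state in the tube, because the convexity in step (iv) does not involve $x_0$. We do not estimate $r$.

## IV. SHARPNESS OF THE ANGLE CONDITION

This section shows that, beyond 60°, even the convexity of $\mathcal T_r$ can be unattainable.

*Theorem 2 (Sharpness):* Let $n\ge3$ and $\theta>60^\circ$. There are a smooth autonomous system satisfying Assumption 1, with $F(x)=-F(x)$, and a time $T_0$ with the following property. For every $T\ge T_0$, consider (1) with
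$$x_0=0,\qquad L\equiv0,\qquad c\equiv-1,\qquad g(x)=x_n+|x+Te_n|^2 .$$

1) The problem has a unique minimizer. It is a nondegenerate extremal satisfying Assumption 2, with obliquity less than $\theta$ at all times.
2) For every chart and every tube radius $r$, the set $\mathcal T_r$ is not convex.

The proof finds a positive combination of the inequalities $E(t,p)\preceq0$ from which $\Theta$ cancels. What remains is a scalar Riccati inequality that has no solution on long intervals.

Assume $\theta<90^\circ$, put $d=n-1\ge2$, and fix $\theta_0\in(60^\circ,\theta)$. By continuity in $s\ge1$, there is a $d\times d$ matrix $S=\operatorname{diag}(s,1,\dots,1)$ for which the largest angle between $\pi$ and $S\pi$ equals $\theta_0$.

*Lemma 4 (Cancellation):* There are finitely many orthogonal conjugates $S_k$ of $S$, unit vectors $\pi_k$ spanning $\mathbb R^d$, and matrices $P_k\succ0$ such that
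$$\sum_k\big\langle\pi_k\Theta_{S_k\pi_k},P_k\big\rangle=0\tag{10}$$
for every symmetric trilinear $\Theta:(\mathbb R^d)^3\to\mathbb R^d$.

*Proof:* Let the unit vector $\pi$ attain the angle $\theta_0$, and let
$$\Theta^0(u,v,z)=(u\cdot v)z+(v\cdot z)u+(z\cdot u)v .$$
The extreme eigenvalues of $\pi\Theta^0_{S\pi}$ are $|S\pi|(2\cos\theta_0\pm1)$. They have opposite signs, so $\langle\pi\Theta^0_{S\pi},P\rangle=0$ for some $P\succ0$.

An $O(d)$-equivariant cubic map is a multiple of $|z|^2z$, because its value at $z$ is fixed by every reflection fixing $z$. The $O(d)$-average of any $\Theta$ is thus a multiple of $\Theta^0$. Consequently,
$$\int_{O(d)}\big\langle(O\pi)\Theta_{OS\pi},OPO^\top\big\rangle\,dO=0\quad\text{for all }\Theta .$$
Carathéodory's theorem, applied in the space of linear functionals of $\Theta$, replaces the integral by a finite convex combination. Absorbing its positive weights into the $P_k$ gives (10). A common rotation of all triples preserves (10), so adding rotated copies makes the $\pi_k$ span. ∎

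Let $V=\mathbb R^d\subset\mathbb R^n$, and let $\Gamma_V$ denote the restriction of $\Gamma$ to $V\times\mathbb R^n$.

*Lemma 5 (The velocity set):* There are a norm $N$, a finite set $\mathcal P\subset\mathbb S$ not contained in $\{\pm e_n\}$, and matrices $W_p\succeq0$ with range $V$, for $p\in\mathcal P$, with the following properties. Write $w(p)=\nabla N(p)+e_n$.

(a) $N$ is smooth off the origin, $N_{pp}$ has rank $n-1$, $\nabla N(\pm e_n)=\pm e_n$, and $\sup_{p'\neq0}\angle(p',w'(p))<\theta$.

(b) $\sum_{p\in\mathcal P}\langle p\Theta_{w(p)},W_p\rangle=0$ for every symmetric trilinear $\Theta$ on $\mathbb R^n$.

(c) For every symmetric bilinear $\Gamma$ on $\mathbb R^n$,
$$\sum_{p\in\mathcal P}\Big\langle(p\Gamma)N_{pp}(p)(p\Gamma)-\big((p\Gamma)w(p)\big)\Gamma,\ W_p\Big\rangle\ge|\Gamma_V|^2 .$$

*Proof:* *(i) Placing the $S_k$ at different latitudes.* List each triple of Lemma 4 twice, with indices $k=1,\dots,m$. The conjugacy class of $S$ is connected. Choose a smooth path $S(\tau)$ in it that equals $S_k$ near $\tau=k$ and is constant for large $|\tau|$. Define
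$$N_0(p)^2=p_n^2+S\big(\delta\log(|p|/|p'|)\big)[p'] .$$
This extends smoothly across $p'=0$, $p\ne0$. The first two derivatives of $\delta\log(|p|/|p'|)$ are $O(\delta/|p'|)$ and $O(\delta/|p'|^2)$. Hence
$$D(N_0^2/2)=(S(\tau)p',p_n)+O(\delta|p'|),\qquad D^2(N_0^2/2)=\operatorname{diag}(S(\tau),1)+O(\delta).$$
Fix $\delta>0$ so small that $N_0$ is a norm satisfying (a).

Put $s_k=e^{-k/\delta}$ and
$$p_k^\pm=\Big(\pm s_k\pi_k,\ -\sqrt{1-s_k^2}\Big),\qquad\mathcal P=\{p_k^\pm\}_k\cup\{e_n\}.$$
Let $\nu_k=N_0(p_k^\pm)$. For the norm $N_0$,
$$w(p_k^\pm)=\big(\pm s_kS_k\pi_k/\nu_k,\ \zeta_k\big),\qquad \zeta_k=1-\sqrt{1-s_k^2}\,/\nu_k>0,$$
and $w(e_n)=2e_n$. Extending each $P_k$ by zero, define
$$W_{p_k^\pm}=\nu_ks_k^{-2}P_k,\qquad W_{e_n}=\sum_k\zeta_k\sqrt{1-s_k^2}\ W_{p_k^+}.$$
Then
$$\sum_{p\in\mathcal P}w_n(p)\,p_i\,W_p=0,\qquad i=1,\dots,n.\tag{11}$$
For $i<n$ this follows from the $\pm$ symmetry, and for $i=n$ from the choice of $W_{e_n}$.

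To prove (b), split $w=w'+w_ne_n$. The terms containing $w_n$ sum to zero by (11). Those containing $p_n$ and $w'$ cancel in $\pm$ pairs. Those containing $p'$ and $w'$ sum to zero by (10).

*(ii) Flattening the body at the chosen normals.* For each $b\in\{p_k^\pm,-p_k^\pm\}_k$, take a smooth cutoff $\chi_b$, homogeneous of degree zero and equal to one near $b$. Choose the supports on $\mathbb S$ disjoint and away from $\pm e_n$, with $\chi_{-b}(p)=\chi_b(-p)$. For $0<\sigma\le1$, put
$$N(p)=N_0(p)+\varepsilon\sum_b\chi_b(p)\Big(\sqrt{|p|^2-(1-\sigma^2)(p\cdot b)^2}-\sigma\,p\cdot b\Big).$$

Each bracket is convex, with gradient bounded by 2. At $b$, its value and gradient vanish and its Hessian is $(I-bb^\top)/\sigma$. On the part of $\mathbb S$ where $\chi_b$ is not locally constant, its second derivatives are bounded independently of $\sigma$.

Thus a small $\varepsilon>0$, independent of $\sigma$, makes $N$ a norm satisfying (a). The values of $w$ on $\mathcal P$ are unchanged, so (b) and (11) persist. In addition,
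$$N_{pp}(p)\succeq(\varepsilon/\sigma)(I-pp^\top)\quad\text{for }p=p_k^\pm .\tag{12}$$

*(iii) Proof of (c).* We have $\big(((p\Gamma)w)\Gamma\big)[v]=p\cdot\Gamma(w,\Gamma(v,v))$. By (11), the contributions of $w_ne_n$ cancel in the sum. The rest involves only $\Gamma_V$, so it is bounded by $C_0|\Gamma_V|^2$, with $C_0$ independent of $\sigma$.

By (12), the terms containing $N_{pp}$ contribute at least $(\varepsilon/\sigma)B(\Gamma_V)$, where
$$B(\Gamma_V)=\sum_{p\ne e_n}\big\langle(p\Gamma)(I-pp^\top)(p\Gamma),W_p\big\rangle\ge0 .$$
Suppose $B(\Gamma_V)=0$. For each $v\in V$, every $p_k^\pm$ is then an eigenvector of $\Gamma(v,\cdot)^\top$. Each triple was listed twice, so the plane spanned by $\pi_k$ and $e_n$ contains four pairwise nonparallel eigenvectors. The operator is therefore scalar on that plane.

These planes share $e_n$ and span $\mathbb R^n$. Hence $\Gamma(v,\cdot)=\ell(v)I$ for a linear form $\ell$ on $V$. Symmetry gives $\ell(v)v_1=\ell(v_1)v$ for $v,v_1\in V$, and $d\ge2$ forces $\ell=0$.

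Thus $B$ is positive definite, and (c) holds for small $\sigma$. ∎

*Proof of Theorem 2:* Define
$$h(x,p)=\sqrt{N(p)^2+|x'|^2|p'|^2},\qquad f(x,a)=h_p(x,a),\qquad A=\mathbb S .$$
The Hessian of $h^2$ in $p$ is positive definite, so $h$ is the support function of $F(x)$ and satisfies Assumption 1. For all $x$, we have $h(x,-e_n)=1$ and $h_p(x,-e_n)=-e_n$. On the line $x'=0$,
$$h=N,\qquad h_x=0,\qquad h_{xp}=0,\qquad h_{xx}[v]=|p'|^2|v'|^2/N(p).\tag{13}$$

*(i) The minimizer.* Every trajectory has $x_n(T)\ge-T$, with equality only for $\bar x(t)=-te_n$. So $\bar x$ is the unique minimizer. It is an extremal with $\bar p=-e_n$ and $\mu=0$, and Assumption 2 holds. By (13),
$$\Omega(\eta)=2|\xi(T)|^2+\int_0^Th_{pp}[\eta]\,dt,$$
so it is nondegenerate. Lemma 5(a) bounds the obliquity.

*(ii) Convexity of $\mathcal T_r$ forces $E\preceq0$.* Suppose $\mathcal T_r$ is convex in some chart. Fix $t\in(0,T)$, $q\ne0$, and $s<1$ close to 1. For $x$ near $s\bar x(t)$, build a trajectory in three pieces.

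- On $[0,t]$, follow $\tau\mapsto\tau x/t$. This is admissible because $-se_n$ is interior to $F$ on the line $x'=0$.
- For a short time, use the constant control that maximizes $q\cdot\dot y$ at $(t,x)$.
- Finish with velocity $-e_n$.

The transformed trajectory lies in $\mathcal T_r$. The average of two such trajectories is admissible, so its right derivative at $t$ belongs to the transformed velocity set. This shows that $\tilde h(t,\cdot,q)$ is midpoint concave near $\Phi(t,s\bar x(t))$.

Letting $s\to1$ gives $\tilde h_{yy}(t,0,q)\preceq0$. By Lemma 1, $E(t,p)\preceq0$ for all $p\ne0$ and $t\in(0,T)$.

*(iii) Blow-up.* Define
$$\beta(t)=\sum_{p\in\mathcal P}\langle p\Gamma(t),W_p\rangle,\qquad \kappa^2=\sum_{p\in\mathcal P}\frac{|p'|^2}{N(p)}\operatorname{tr}W_p,\quad\kappa>0 .$$
There is $C>0$, independent of the chart and of $T$, with $|\beta|\le C|\Gamma_V|$. Pair $E(t,p)\preceq0$ with $W_p$ and sum over $\mathcal P$. Equations (6) and (13), with Lemma 5(b) and (c), give
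$$\dot\beta\le-\kappa^2-\beta^2/C^2 .$$
Thus $\arctan(\beta/(C\kappa))$ decreases at rate at least $\kappa/C$. Its range has length less than 4, so this is impossible for $T\ge T_0:=4C/\kappa$. ∎

## V. EXAMPLE

Convexifying coordinates can sometimes be written in closed form on a region of explicit size. Consider a unit-speed vehicle that must avoid the unit disk:
$$\dot x=(\cos a,\sin a),\qquad |x|\ge1 .$$
Convexification in the control gives $|\dot x|\le1$, but the obstacle constraint remains nonconvex.

Let $(\varrho,\varphi)$ be polar coordinates, with $\varphi$ lifted to $\mathbb R$. On $1\le\varrho<4/3$, put
$$y_1=(4/3-\varrho)^2,\qquad y_2=\varphi .$$
The region becomes the convex strip $0<y_1\le1/9$, and
$$\tilde h(y,q)^2=4y_1q_1^2+\big(4/3-\sqrt{y_1}\big)^{-2}q_2^2 .$$
With $s=\sqrt{y_1}$, the coefficient of $q_2^2$ has $y_1$-derivative $1/\big(s(4/3-s)^3\big)$, which decreases for $0<s\le1/3$. So $\tilde h^2$, and hence $\tilde h$, is concave in $y$.

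The COCP trajectories that stay in this annulus therefore form a convex set in the variable $y$. This holds for every horizon and any number of turns around the obstacle.

## VI. CONCLUSION

Under Assumptions 1 and 2, and for obliquity below 60°, an extremal is nondegenerate exactly when a cubic change of state makes the COCP satisfy the strict convexity conditions (C1)–(C3). The COCP is then a convex problem on a tube. The angle condition always holds in the plane and for ellipsoidal velocity sets, and its constant is sharp in every dimension at least three. We have not settled the case of obliquity exactly 60°, and we have not treated control-dependent stage costs or unbounded constraint multipliers.
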